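# Information-Theoretic Asymptotics for Arbitrary Priors on Positive Continuous Densities

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Clarke and Barron expanded the relative entropy $D_n$ between the law of $n$ independent observations and a Bayes mixture over a smooth finite-dimensional family. We treat an arbitrary prior on the positive continuous densities on a compact metric space, with no condition on dimension, smoothness, or entropy. The results hold for almost every true density under the prior, and at every point of its support if the support is compact. For each $\delta\in(0,1)$, $D_n$ lies, up to $o(1)$, between the values at $(1-\delta)n$ and $(1+\delta)n$ of a Gaussian functional determined by the prior and the Fisher inner product. If the true density is not an atom of the prior, the logarithm of the density ratio is almost surely $D_n+O(\sqrt{D_n\log D_n})$. For every nondegenerate logistic Gaussian process prior with continuous paths, $D_n$ is almost everywhere asymptotic to half a log-determinant. Applications to density estimation, source coding, and testing are included.**

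## I. Introduction

Let $X_1,X_2,\dots$ be independent with distribution $P$ and density $p$. A prior $W$ on densities $p_\theta$ defines the mixture $M_n$ with density $m(x^n)=\int\prod_i p_\theta(x_i)\,W(d\theta)$. We study

$$
L_n=\frac{m(X^n)}{p(X^n)},\qquad \imath_n=-\log L_n,\qquad D_n=E\,\imath_n=D(P^n\|M_n).
$$

Here $L_n$ is a Bayes factor and $\imath_n$ is the excess length of the Bayes code. The mean $D_n$ is both the redundancy of that code and the cumulative risk of the Bayes density estimator.

For a smooth $d$-dimensional family with Fisher information $I$ and prior density $w$, Clarke and Barron [8] proved that

$$
D_n=\frac d2\log\frac n{2\pi e}+\frac12\log\det I(\theta_o)-\log w(\theta_o)+o(1), \tag{1.1}
$$

and that $D_n-\imath_n$ converges in law to $(\chi^2_d-d)/2$. Two conclusions can be drawn. The redundancy is determined by the prior and the Fisher information, and the realized code length stays close to its mean. We show that neither conclusion needs a finite dimension or a parametrization.

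Put $f_\theta=p_\theta/p-1$. The inner product of $L^2(P)$, applied to these functions, is the Fisher inner product. Let $Z$ be standard white noise on $L^2(P)$, and define

$$
\Lambda_t=\int\exp\Big\{\sqrt t\,Z(f_\theta)-\frac t2\|f_\theta\|^2\Big\}W(d\theta),\qquad G(t)=-E\log\Lambda_t. \tag{1.2}
$$

When $f_\theta$ is linear in a $d$-dimensional parameter, completing the square in (1.2) produces the terms of (1.1). Now let $W$ be any prior on the positive continuous densities on a compact metric space. We prove that, for $W$-almost every $p$ and every $\delta\in(0,1)$,

$$
G((1-\delta)n)-o(1)\le D_n\le G((1+\delta)n)+o(1). \tag{1.3}
$$

This is precise enough to transfer the constant term of a logarithmic expansion from $G$ to $D_n$. It also transfers the leading constant when $G$ grows like a power. If in addition $p$ is not an atom of $W$, then

$$
\imath_n=D_n+O\big(\sqrt{D_n\log D_n}\big)\quad\text{almost surely}. \tag{1.4}
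$$

This is a Shannon–McMillan–Breiman theorem on the scale $D_n$, however slowly or irregularly $D_n$ grows. The usual theorem for densities [3] works on the scale $n$, on which both sides of (1.4) vanish.

The reason for (1.3) is as follows. One more observation increases the relative entropy by the mean of $D(P\|\hat P)$, where $\hat P$ is the predictive distribution. Observation in white noise increases it at the rate given by the mean of $\frac12\|\hat p/p-1\|^2$. When $\hat p/p$ is uniformly near one, the ratio of these two nonnegative quantities is near one. We exchange one kind of observation for the other, and absorb the error in the sample size instead of summing it.

The expansion (1.1) was extended to singular analytic families by Watanabe [27]. For general priors, Barron [4] gave the resolvability upper bound. Haussler and Opper [15] and Yang and Barron [28] obtained orders of growth of Bayes and minimax redundancy from metric entropy and prior mass. For Gaussian process priors, contraction rates are given in [24], and log-determinant upper bounds for regression in [23]. Nussbaum [19] proved that density estimation is asymptotically equivalent to white noise on Hölder balls of exponent above $1/2$ whose members are bounded away from zero. Brown and Zhang [5] showed that this fails at exponent $1/2$. To our knowledge, (1.3) and (1.4) have not previously been obtained for general priors.

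Our tools have several antecedents. Derivative formulas for relative entropy in Gaussian and Poisson channels appear in [25], [2], and [12]. Gaussian approximations of particular high-dimensional models, with additive errors, are proved in [13] and [9]. Our multiplicative comparison is related to the tensorization of the less-noisy order [21], to its $\chi^2$ characterization [17], and to the comparison of Gaussian channels in [1].

The proof of (1.4) rests on a triangle inequality for the relative entropy to a mixture. In white noise such concentration can be derived from the convexity of $\log\Lambda_t$ in $Z$; compare [20]. For sampling we use a sequential coupling in the manner of Marton [18]. Related couplings occur in the work of Eldan and Lee [11] and Chen [6] on Talagrand's convolution conjecture.

Section II states the results and Section III gives applications. The proofs occupy Sections IV–VII.

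## II. Statement of Results

Sample spaces are standard Borel, and densities are jointly measurable in $(\theta,x)$. White noise on a separable Hilbert space is $Z(h)=\sum_jZ_j\langle h,e_j\rangle$, where $(e_j)$ is an orthonormal basis and the $Z_j$ are independent standard normal variables.

*Condition 1:* The sample space is a compact metric space with a finite Borel measure $\lambda$ of full support. The prior is a Borel probability measure on the set $\mathcal C$ of positive continuous probability densities with respect to $\lambda$, metrized by

$$
\Delta(p,q)=\sup_x|\log p(x)-\log q(x)|.
$$

The space $\mathcal C$ is complete and separable. No common bound or common modulus of continuity is assumed.

*Theorem 2.1:* Assume Condition 1. The following hold for $W$-almost every $p$. If the support of $W$ is compact, they hold for every $p$ in the support.

(a) For each $\delta\in(0,1)$, the inequalities (1.3) hold.

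(b) Suppose that $\log\Lambda_t+a(t)$ converges in law to a real random variable $\xi$, where the function $a$ satisfies
$$\lim_{c\to1}\limsup_{t\to\infty}|a(ct)-a(t)|=0.$$
Then $\log L_n+a(n)$ converges in law to $\xi$.

(c) If $W\{p\}=0$, then $D_n\to\infty$, $\operatorname{Var}\imath_n=O(D_n)$, and (1.4) holds.

In particular, an expansion $G(t)=\alpha\log t+\beta\log\log t+\gamma+o(1)$ implies the same expansion for $D_n$. If $G$ is unbounded and regularly varying, then $D_n\sim G(n)$.

Condition 1 excludes some families covered by [8], such as the normal location family on the whole line. It cannot simply be omitted. Let $\theta_1,\theta_2,\dots$ be independent, with $\theta_k$ uniform on $2^{k!}$ points. Let an observation be $(J,\theta_J)$, where $J$ is independent of $\theta$, unbounded, and has $E[J!]<\infty$. Then $\imath_n/\log2$ is the sum of $k!$ over the indices seen so far. The ratio $\imath_{n+1}/\imath_n$ is almost surely unbounded, along the times at which a new largest index appears. But $D_n$ is increasing and concave, so $D_{n+1}/D_n\to1$. Thus (c) fails for every $\theta$.

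Theorem 2.1 rests on two finite-sample inequalities, which do not use Condition 1. Call $\Psi\in C^3(0,\infty)$ *admissible* if $|x\Psi'''(x)|\le3\Psi''(x)$. Examples are $-\log x$ and $1/(1+cx)$ with $c>0$. Let $N(s)$ be a Poisson variable with mean $s$, independent of the observations.

*Theorem 2.2:* Suppose $e^{-\epsilon}p\le p_\theta\le e^{\epsilon}p$ for all $\theta$. For every prior, every admissible $\Psi$, and every $s>0$,

$$
E\Psi(\Lambda_{e^{-3\epsilon}s})\le E\Psi(L_{N(s)})\le E\Psi(\Lambda_{e^{3\epsilon}s}). \tag{2.1}
$$

The second inequality needs only a lower bound on the density ratios.

*Theorem 2.3:* Suppose $p_\theta\ge bp$ for all $\theta$, where $0<b\le1$. For every prior, every $n$, and every distribution $R$ of $n$ observations with $D(R\|P^n)<\infty$,

$$
\Big|\sqrt{D(R\|M_n)}-\sqrt{D(P^n\|M_n)}\Big|\le4\sqrt{D(R\|P^n)/b}. \tag{2.2}
$$

Consequently $\operatorname{Var}\imath_n\le32D_n/b$ and, for $x>0$,

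$$
P^n\Big\{|\imath_n-D_n|>8\sqrt{xD_n/b}+16x/b\Big\}\le2e^{-x}. \tag{2.3}
$$

If $D_n\to\infty$, then (1.4) holds.

The distribution $R$ need not be a product or exchangeable. The bounds depend on the prior and the sample size only through the displayed relative entropies.

For the logistic Gaussian process priors of Leonard [16], the method gives an explicit formula. Let $\theta$ be a centered Gaussian process with continuous paths on the sample space of Condition 1, and put $p_\theta=e^\theta/\int e^\theta d\lambda$. Let $T_p$ be the covariance operator of $\theta-\int\theta\,dP$ in $L^2(P)$. It is the prior covariance measured in the Fisher inner product at $p$.

*Theorem 2.4:* If this prior on densities is not a point mass, then for almost every $p$ under the prior,

$$
D_n\sim\tfrac12\log\det(I+nT_p), \tag{2.4}
$$

and $\imath_n/D_n\to1$ almost surely.

For example, take Brownian motion on $[0,1]$ with Lebesgue measure. Before centering, the eigenvalues in $L^2(P)$ solve $-\tau g''=pg$ with $g(0)=g'(1)=0$. Weyl's formula gives $\tau_j\sim(\int\sqrt p)^2/(\pi j)^2$, and centering preserves this by interlacing. Since $\prod_j(1+z^2/(\pi j)^2)=z^{-1}\sinh z$, for almost every $p$,

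$$
D_n\sim\frac{\sqrt n}{2}\int_0^1\sqrt{p(x)}\,dx .
$$

These densities are too rough for the equivalence theorem of [19].

## III. Applications

### A. Density Estimation

Let $\hat p_k$ be the predictive density after $k$ observations. The cumulative loss $A_n=\sum_{k<n}D(P\|\hat P_k)$ has mean $D_n$. The same asymptotic value is attained on almost every sample path.

*Proposition 3.A:* At the densities covered by Theorem 2.1(c), and also under Theorem 2.3 when $D_n\to\infty$, we have $A_n/D_n\to1$ almost surely.

*Proof:* The increment $\imath_{k+1}-\imath_k$ has conditional mean $D(P\|\hat P_k)$. When $\hat p_k\ge bp$, its conditional variance is at most $32D(P\|\hat P_k)/b$, by Theorem 2.3 with $n=1$. In the setting of Theorem 2.1, Proposition 7.1 shows that almost surely $\hat p_k\ge p/2$ for all large $k$.

Apply the martingale strong law to the centered increments, multiplied by the indicators of these predictable events. It gives $\imath_n-A_n=o(A_n)+O(1)$ almost surely. Now use (1.4). □

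### B. Universal Source Coding

For $\mathcal K\subset\mathcal C$, let $C_n=\inf_{Q_n}\sup_{p\in\mathcal K}D(P^n\|Q_n)$ be the minimax redundancy. Let $C_n^*$ be the capacity of the channel with input $p\in\mathcal K$ and output $2\sqrt{np}$ plus white noise on $L^2(\lambda)$.

*Proposition 3.B:* If $\mathcal K$ is an infinite compact subset of $\mathcal C$, then $C_n/C_n^*\to1$.

The capacity $C_n^*$ depends only on the Hellinger distances within $\mathcal K$. These distances therefore determine the minimax redundancy, including its leading constant. The proposition covers Hölder balls of every positive exponent with a common positive lower bound.

*Proof:* By the minimax theorem of [14], $C_n$ is the supremum over priors of the mutual information $I_n$ between $p$ and $X^n$.

First take a prior on a set of $\Delta$-diameter at most $\epsilon$. Let $I(s,t)$ be the information about $p$ in $N(s)$ observations together with $2\sqrt{tp}$ plus independent white noise. Apply Lemma 4.1 below with $\Psi=-\log$ and $h_\theta=2(\sqrt{p_\theta}-\sqrt p)$, and average over the true density. Its conditional law given the data is the posterior $\mu$, so

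$$
\partial_sI=E\iint p(x)\log\frac{p(x)}{p_\mu(x)}\,\mu(dp)\lambda(dx),\qquad
\partial_tI=2E\int\operatorname{Var}_\mu\sqrt{p(x)}\;\lambda(dx),
$$

where $p_\mu=\int p\,d\mu$.

If a random variable $Y$ takes values in $[y,e^\epsilon y]$, then both $E[Y\log(Y/EY)]$ and $2\operatorname{Var}\sqrt Y$ lie between $e^{-\epsilon}\operatorname{Var}Y/(2y)$ and $\operatorname{Var}Y/(2y)$. The two derivatives therefore agree within a factor $e^\epsilon$. Integration along line segments gives

$$
I(0,e^{-\epsilon}s)\le I(s,0)\le I(0,e^\epsilon s).
$$

The function $I(0,t)$ vanishes at zero and is concave, since its derivative is half a minimum mean-square error. Also $0\le I_{k+1}-I_k\le\epsilon$. By (4.4) below,

$$
e^{-2\epsilon}I(0,n)-o(1)\le I_n\le e^{2\epsilon}I(0,n)+o(1),
$$

uniformly over such priors.

Now partition $\mathcal K$ into finitely many, say $J$, Borel sets of diameter at most $\epsilon$. For any prior, conditioning on the cell changes either mutual information by at most $\log J$. Since $\mathcal K$ is infinite, $C_n^*\to\infty$. Take suprema over priors, let $n\to\infty$, and then let $\epsilon\to0$. □

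### C. Hypothesis Testing

Let $\beta_n(\alpha)$ be the least type-II error, averaged over the prior, among tests of $P$ with level $\alpha\in(0,1)$. The following is a Stein lemma with strong converse on the scale $D_n$.

*Proposition 3.C:* Under Theorem 2.3, for every $n$,

$$
D_n-\sqrt{\frac{32D_n}{b\alpha}}\le-\log\beta_n(\alpha)\le D_n+\sqrt{\frac{64D_n}{b(1-\alpha)}}+\log\frac2{1-\alpha}.
$$

At the densities covered by Theorem 2.1(c), $-\log\beta_n(\alpha)=D_n+O(\sqrt{D_n})$.

*Proof:* Put $v=\operatorname{Var}\imath_n$. By Chebyshev's inequality, the test that accepts when $\imath_n\ge D_n-\sqrt{v/\alpha}$ has level $\alpha$. Its type-II error is at most $\exp(-D_n+\sqrt{v/\alpha})$.

Conversely, put $y=D_n+\sqrt{2v/(1-\alpha)}$. For any test of level $\alpha$, the event that it accepts and $\imath_n\le y$ has probability at least $(1-\alpha)/2$ under $P^n$. Its probability under $M_n$ is at least $e^{-y}(1-\alpha)/2$. Insert the variance bounds. □

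## IV. Proof of the Main Theorem

We first prove Theorem 2.2. Theorem 2.1 then follows by localization, using Theorem 2.3 and Proposition 7.1, whose proofs are independent of this section.

Let $\nu$ be a finite nonzero measure on the parameter set. Suppose that the ratios $r_\theta=p_\theta/p$ lie between two positive constants and have $P$-mean one. Let $h_\theta$ be a bounded measurable map into a separable Hilbert space, with white noise $Z$ independent of the sample. For $s,t\ge0$ and real $u$, put

$$
\omega_\theta=\prod_{i\le N(s)}r_\theta(X_i)\,\exp\Big\{\sqrt t\,Z(h_\theta)-\frac{t+u}2\|h_\theta\|^2\Big\},\qquad L=\int\omega_\theta\,d\nu .
$$

Let $d\mu=\omega_\theta\,d\nu/L$, $r_\mu=\int r_\theta\,d\mu$, and $h_\mu=\int h_\theta\,d\mu$.

*Lemma 4.1:* For admissible $\Psi$, the function $\Phi(s,t,u)=E\Psi(L)$ is continuous. It is continuously differentiable for $s,t>0$, with

$$
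\partial_s\Phi=E\int[\Psi(Lr_\mu(x))-\Psi(L)]\,P(dx), \tag{4.1}
$$

$$
\partial_t\Phi=\tfrac12E\big[L^2\Psi''(L)\|h_\mu\|^2\big],\qquad
\partial_u\Phi=-\tfrac12E\Big[L\Psi'(L)\int\|h_\theta\|^2d\mu\Big]. \tag{4.2}
$$

*Proof:* Admissibility gives

$$
e^{-3|\log y|}\Psi''(x)\le\Psi''(xy)\le e^{3|\log y|}\Psi''(x). \tag{4.3}
$$

Thus $\Psi,\Psi',\Psi''$ grow at most polynomially in $x$ and $1/x$. By Jensen's inequality, $L$ has moments of all positive and negative orders, locally uniformly in $(s,t,u)$. This justifies continuity and differentiation under the expectation.

Formula (4.1) follows from $\frac d{ds}Eg(N(s))=E[g(N(s)+1)-g(N(s))]$, because an additional observation $x$ multiplies $L$ by $r_\mu(x)$. The derivative in $u$ is immediate. Finally,

$$
\partial_t\Phi=\int E\Big[\Psi'(L)\omega_\theta\Big(\frac{Z(h_\theta)}{2\sqrt t}-\frac{\|h_\theta\|^2}2\Big)\Big]d\nu .
$$

Gaussian integration by parts gives

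$$
E[Z(h_\theta)\Psi'(L)\omega_\theta]=\sqrt t\,E\big[\Psi'(L)\omega_\theta\|h_\theta\|^2+\Psi''(L)\omega_\theta L\langle h_\theta,h_\mu\rangle\big].
$$

Substitution proves (4.2). □

*Proof of Theorem 2.2:* Take $\nu=W$ and $h_\theta=f_\theta$. Expand the integrand of (4.1) to second order in $r_\mu-1$. The linear term integrates to zero. Since $|\log r_\mu|\le\epsilon$, (4.3) gives

$$
e^{-3\epsilon}\partial_t\Phi\le\partial_s\Phi\le e^{3\epsilon}\partial_t\Phi .
$$

Hence $v\mapsto\Phi(s-v,cv,0)$ is nondecreasing on $[0,s]$ for $c=e^{3\epsilon}$, and nonincreasing for $c=e^{-3\epsilon}$. Its values at the endpoints are $E\Psi(L_{N(s)})$ and $E\Psi(\Lambda_{cs})$. □

We use two elementary facts. First, suppose $0\le u_{k+1}-u_k\le C$ for all $k$. If $s_-\le e^{-\epsilon}n$ and $s_+\ge e^\epsilon n$, then

$$
Eu_{N(s_-)}-o(1)\le u_n\le Eu_{N(s_+)}+o(1). \tag{4.4}
$$

Indeed, the errors are at most $CE(N(s_-)-n)^+$ and $CE(n-N(s_+))^+$. Both tend to zero exponentially, uniformly over such sequences.

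Second, under Condition 1, for $q\in\mathcal C$ define $\Lambda^q_t$ as in (1.2), with $f_\theta$ replaced by $(p_\theta-p)/\sqrt q\in L^2(\lambda)$. Then $\Lambda^p_t$ has the law of $\Lambda_t$. For convex $\Psi$,

$$
E\Psi(\Lambda^{q'}_t)\le E\Psi(\Lambda^q_{ct})\qquad\text{whenever }q\le cq'. \tag{4.5}
$$

To see this, multiply the Gaussian observation on the right by $\sqrt{q/(cq')}\le1$ and add independent noise to restore unit variance. The result is the observation on the left. Its likelihood ratio is a conditional expectation of the original one, and Jensen's inequality applies.

*Proof of Theorem 2.1:* Fix a countable dense subset of $\mathcal C$. For $q$ in this subset and rational $\epsilon>0$, let $U=\{p':\Delta(p',q)<\epsilon\}$. Apply Proposition 7.1 to each such $U$, both for sampling and for Gaussian observations with mean $p'/\sqrt q$. Discarding countably many null sets, we obtain a subset of the support of $W$, of prior probability one, on which all these conclusions hold. If the support is compact, nothing need be discarded. Fix $p$ in this subset.

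Given $\epsilon$, choose $q$ with $p\in U$. Put $\omega=W(U)>0$, and let a tilde denote quantities computed under the prior $W(\cdot\,|U)$. Then

$$
L_n=\frac{\omega\tilde L_n}{W(U|X^n)},\qquad \log W(U|X^n)\to0\ \text{ almost surely and in }L^2. \tag{4.6}
$$

For integer $k$, the variable $\Lambda^q_k$ has the law of the Bayes factor for $k$ independent Gaussian observations. So the analogue of (4.6) holds for $\Lambda^q_k$.

Let $\Psi$ be admissible with $|x\Psi'(x)|\le1$. The error terms below are uniform over such $\Psi$. On $U$ we have $|\log r_\theta|\le2\epsilon$. Since $\tilde L_k$ is a martingale, the sequence $u_k=E\Psi(\omega\tilde L_k)$ has increments in $[0,2\epsilon]$. With $k=\lceil e^{8\epsilon}n\rceil$ and $n$ large,

$$
\begin{aligned}
E\Psi(L_n)&\le E\Psi(\omega\tilde L_{N(e^\epsilon n)})+o(1)&&\text{by (4.6) and (4.4)}\\
&\le E\Psi(\omega\tilde\Lambda_{e^{7\epsilon}n})+o(1)&&\text{by Theorem 2.2}\\
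&\le E\Psi(\omega\tilde\Lambda^q_k)+o(1)&&\text{by (4.5)}\\
&=E\Psi(\Lambda^q_k)+o(1)&&\text{by the analogue of (4.6)}\\
&\le E\Psi(\Lambda_{e^{10\epsilon}n})+o(1)&&\text{by (4.5)}.
\end{aligned}
$$

The reverse chain holds with $-\epsilon$ in the exponents and $k=\lfloor e^{-8\epsilon}n\rfloor$. Since $\epsilon$ is arbitrarily small, for each $\delta\in(0,1)$,

$$
E\Psi(\Lambda_{(1-\delta)n})-o(1)\le E\Psi(L_n)\le E\Psi(\Lambda_{(1+\delta)n})+o(1). \tag{4.7}
$$

The choice $\Psi=-\log$ proves (a).

For (b), put $\xi_n=\log L_n+a(n)$, and take $\Psi(x)=1/(1+e^{a(n)-y}x)$ in (4.7). Letting $n\to\infty$ and then $\delta\to0$ gives

$$
E(1+e^{\xi_n-y})^{-1}\to E(1+e^{\xi-y})^{-1}\qquad\text{for every real }y .
$$

This says that $\xi_n+\zeta$ converges in law to $\xi+\zeta$, where $\zeta$ is an independent logistic variable. The characteristic function of $\zeta$ has no zeros, so $\xi_n$ converges in law to $\xi$.

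For (c), (4.6) gives $D_n=\tilde D_n-\log\omega+o(1)$. If $W\{p\}=0$, then $\omega$ can be made arbitrarily small, so $D_n\to\infty$. For fixed $U$ we then have $\tilde D_n\sim D_n$, and

$$
(\imath_n-D_n)-(\tilde\imath_n-\tilde D_n)\to0
$$

almost surely and in $L^2$. Apply Theorem 2.3 to $W(\cdot\,|U)$ with $b=e^{-2\epsilon}$. □

## V. Concentration Under a One-Sided Condition

To prove (2.2), we transform a sample with one of the laws $P^n,R$ into a sample with the other, one observation at a time. The transformation does not use $\theta$. We then bound its effect on the conditional law of the sample given $\theta$. In this section densities are taken with respect to $P$, and $r_\theta\ge b$.

*Lemma 5.1:* Let $s,s'$ be probability densities, one of which equals $1$, and call the other $\rho$. There is a Markov kernel $K$, depending only on $s$ and $s'$, that carries $sP$ to $s'P$ and has the following property. Whenever $s=\int s_\theta\,d\mu$ for a probability measure $\mu$ and distributions $S_\theta=s_\theta P$,

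$$
\Big(\int D(S_\theta K\|P_\theta)\,d\mu\Big)^{1/2}\le\Big(\int D(S_\theta\|P_\theta)\,d\mu\Big)^{1/2}+4\sqrt{D(\rho P\|P)/b}.
$$

*Proof:* Put $\phi(y,r)=y\log(y/r)-y+r$. We need two inequalities. For $y,z\ge0$, $0\le k\le1$, and $r\ge b$,

$$
\sqrt{\phi(ky,r)}\le\sqrt{\phi(y,r)}+(1-k)\sqrt y, \tag{5.1}
$$

$$
\sqrt{\phi(y+z,r)}\le\sqrt{\phi(y,r)}+\sqrt{\phi(1+z,1)/b}. \tag{5.2}
$$

The first follows from the identity

$$
\phi(ky,r)=\phi(y,r)+(1-k)y\log(r/y)+y\phi(k,1),
$$

because $\phi(k,1)\le(1-k)^2$, and $y\log^2(r/y)\le2\phi(y,r)$ when $y\le r$.

For the second, note that $\sqrt{\phi(\cdot,r)}$ decreases on $[0,r]$, vanishes at $r$, and increases thereafter. It is concave on $[r,\infty)$, since there $2\phi(y,r)\le y\log^2(y/r)$. Hence

$$
\sqrt{\phi(y+z,r)}\le\sqrt{\phi(y,r)}+\sqrt{\phi(r+z,r)}.
$$

Comparison of second derivatives in $z$ gives $\phi(r+z,r)\le\phi(1+z,1)/b$, which proves (5.2).

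Now put

$$
v=(s-s')^+/s,\qquad g=(s'-s)^+,\qquad \sigma=\int vs\,dP=\int g\,dP,
$$

with $v=0$ where $s=0$. Define

$$
K(x,\cdot)=(1-\sigma)(1-v(x))\,\delta_x+v(x)\min(s,s')P+gP .
$$

Since $\int\min(s,s')\,dP=1-\sigma$, this is a Markov kernel. It carries $s$ to $\min(s,s')+g=s'$. It carries $s_\theta$ to

$$
s'_\theta=(1-\sigma)(1-v)s_\theta+\sigma_\theta\min(s,s')+g,\qquad \sigma_\theta=\int vs_\theta\,dP .
$$

Apply (5.1) once and (5.2) twice. Since $\min(s,s')\le1$ and $\phi(1+z,1)\le z^2/2$,

$$
\sqrt{\phi(s'_\theta,r_\theta)}\le\sqrt{\phi(s_\theta,r_\theta)}+(\sigma+v)\sqrt{s_\theta}+\frac{\sigma_\theta}{\sqrt{2b}}+\sqrt{\frac{\phi(1+g,1)}b}. \tag{5.3}
$$

Let $E_1$ and $E_2$ be the $P$-integrals of $\phi(\rho,1)$ over $\{s>s'\}$ and $\{s<s'\}$. Then $E_1+E_2=D(\rho P\|P)$. Taylor's formula gives

$$
\phi(\rho,1)\ge\frac{(\rho-1)^2}{2\max(\rho,1)},\qquad \phi(\rho,1)\ge\phi(1+|\rho-1|,1).
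$$

Therefore $\int v^2s\,dP\le2E_1$ and $\int\phi(1+g,1)\,dP\le E_2$. By Cauchy–Schwarz, $\sigma^2$ and $\int\sigma_\theta^2\,d\mu$ are also at most $2E_1$. The norms in $L^2(\mu\times P)$ of the last three terms of (5.3) thus sum to at most

$$
2\sqrt{2E_1}+\sqrt{E_1/b}+\sqrt{E_2/b}\le4\sqrt{(E_1+E_2)/b},
$$

since $(1+2\sqrt2)^2+1<16$.

Finally, $D(S_\theta\|P_\theta)=\int\phi(s_\theta,r_\theta)\,dP+(1-\int r_\theta\,dP)$. The last term is nonnegative and is the same for $S_\theta K$. Minkowski's inequality completes the proof. □

*Proof of Theorem 2.3:* Let $(S,S')$ be $(R,P^n)$ or $(P^n,R)$. Both laws have finite relative entropy to $M_n$, because $L_n\ge b^n$.

Draw $X^n$ from $S$, and then draw $\theta$ from the Bayes posterior $W(\cdot\,|X^n)$. Let $\nu$ be the resulting law of $\theta$, and let $S_{k,\theta}$ be the law of $X_k$ given $(\theta,X^{k-1})$. This joint law has the same conditional law of $\theta$ given $X^n$ as $W(d\theta)P_\theta^n(dx^n)$. The chain rule, applied in both orders, gives

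$$
D(S\|M_n)=D(\nu\|W)+\sum_{k=1}^nE\,D(S_{k,\theta}\|P_\theta). \tag{5.4}
$$

Construct $Y_1,\dots,Y_n$ in turn. Let $s_k$ be the conditional density of the $k$th coordinate under $S$, given the past $X^{k-1}$. Let $s'_k$ be the corresponding density under $S'$, given the past $Y^{k-1}$. One of these equals $1$; call the other $\rho_k$. Let $K_k$ be the kernel of Lemma 5.1, and draw $Y_k$ from $K_k(X_k,\cdot)$ using fresh randomness.

Given $X^{k-1}$, the vector $Y^{k-1}$ is independent of $(\theta,X_k)$. It follows that, given both pasts, $X_k$ has density $s_k$ and $Y_k$ has density $s'_k$. Hence $Y^n$ has law $S'$, and

$$
\sum_kE\,D(\rho_kP\|P)=D(R\|P^n). \tag{5.5}
$$

It also follows that, given $\theta$ and both pasts, $Y_k$ has law $S_{k,\theta}K_k$. Apply data processing to the pair $(\theta,Y^n)$, then the chain rule, and then convexity to condition on $X^{k-1}$ as well. This gives

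$$
D(S'\|M_n)\le D(\nu\|W)+\sum_{k=1}^nE\,D(S_{k,\theta}K_k\|P_\theta). \tag{5.6}
$$

Use Lemma 5.1 at each step, with $\mu$ the conditional law of $\theta$ given both pasts. Minkowski's inequality and (5.4)–(5.6) give

$$
\sqrt{D(S'\|M_n)}\le\sqrt{D(S\|M_n)}+4\sqrt{D(R\|P^n)/b}.
$$

The two choices of $(S,S')$ prove (2.2).

Next put $y=D(R\|P^n)$. Since $D(R\|M_n)=y+E_R\imath_n$, (2.2) implies

$$
|E_R\imath_n-D_n|\le8\sqrt{yD_n/b}+16y/b. \tag{5.7}
$$

Let $R$ be $P^n$ conditioned on either tail event in (2.3), if that event has positive probability. Its probability is then $e^{-y}$, and (5.7) forces $y>x$. This proves (2.3).

For the variance, take $R=(1+tu)P^n$ with $u$ bounded and of mean zero. Then $y=t^2Eu^2/2+O(t^3)$. Divide (5.7) by $t$ and let $t\downarrow0$, to obtain $|E(u\imath_n)|^2\le32D_nEu^2/b$. Hence $\operatorname{Var}\imath_n\le32D_n/b$.

Finally, suppose $D_n\to\infty$. The sequence $D_n$ is nondecreasing, so $\{n:k\le D_n<k+1\}$ is empty or a finite interval $[n_k,n'_k]$. The process $L_n$ is a positive supermartingale. Its maximal inequality gives

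$$
P\Big\{\min_{n_k\le n\le n'_k}\imath_n<\imath_{n_k}-2\log k\Big\}\le k^{-2}.
$$

For a real number $z$, let $\tau$ be the first time in the interval at which $\imath_n>z$. If it exists, then $L_{n'_k}\le2L_\tau$ with conditional probability at least $1/2$. Thus

$$
P\Big\{\max_{n_k\le n\le n'_k}\imath_n>z\Big\}\le2P\{\imath_{n'_k}>z-\log2\}.
$$

Apply (2.3) at both endpoints with $x=2\log k$. The Borel–Cantelli lemma gives $\imath_n=k+O(\sqrt{k\log k})$ throughout the intervals, almost surely. This is (1.4). □

## VI. Gaussian Process Priors

*Proof of Theorem 2.4:* Take $q$, a small $\epsilon$, and $U$ as in Section IV, and let $Q$ have density $q$. Norms in this section are in $L^2(Q)$. Write $\bar\theta=\theta-\int\theta\,dQ$. For a true density $p=p_{\theta_o}\in U$, put $h_\theta=\bar\theta-\bar\theta_o$. This is $\log r_\theta$ centered under $Q$.

On $U$ we have $|f_\theta-\log r_\theta|=O(\epsilon)|f_\theta|$. Also $|\int f_\theta\,dQ|=O(\epsilon)\|f_\theta\|$, because $\int f_\theta\,dP=0$. It follows that $\|f_\theta-h_\theta\|=O(\epsilon)\|h_\theta\|$. For any probability measure $\mu$ on $U$, Taylor's formula gives $2D(P\|r_\mu P)=(1+O(\epsilon))\|r_\mu-1\|^2$. All the implied constants are absolute. Hence, with $\kappa=O(\epsilon)$ and $\kappa<1/2$,

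$$
\big|2D(P\|r_\mu P)-\|h_\mu\|^2\big|\le\kappa\int\|h_\theta\|^2d\mu. \tag{6.1}
$$

For $a>0$ define

$$
\Gamma^U_s(a)=-E\log\int_U\exp\Big\{\sqrt s\,Z(h_\theta)-\frac{as}2\|h_\theta\|^2\Big\}dW,
$$

and let $\Gamma_s(a)\le\Gamma_s^U(a)$ be the same quantity with the integral unrestricted. Apply Lemma 4.1 with $\Psi=-\log$ and $\nu$ the restriction of $W$ to $U$. Integrating along $v\mapsto(s-v,v,\pm\kappa v)$ and using (6.1) gives

$$
\Gamma^U_s(1-\kappa)\le E\tilde D_{N(s)}-\log W(U)\le\Gamma^U_s(1+\kappa).
$$

By Hölder's inequality $\Gamma^U_s$ is concave, so $\Gamma^U_s(1+\kappa)\le2\Gamma^U_s(1)-\Gamma^U_s(1-\kappa)$. Apply Proposition 7.1 to Gaussian observations with mean $\bar\theta$. It gives $\Gamma^U_s(1)=\Gamma_s(1)+o(1)$ along integers $s$, for almost every $p\in U$. Thus

$$
\Gamma_s(1-\kappa)\le E\tilde D_{N(s)}-\log W(U)\le2\Gamma_s(1)-\Gamma_s(1-\kappa)+o(1). \tag{6.2}
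$$

Let $\tau_1\ge\tau_2\ge\cdots$ be the positive eigenvalues of $T_q$. They are summable. In the corresponding eigenvectors, $\bar\theta_o$ has coordinates $\sqrt{\tau_j}\,\zeta_j$, where the $\zeta_j$ are independent standard normal variables under the prior.

For almost every $Z$ the unrestricted integral factors over coordinates, since its partial products are bounded in $L^2(W)$. With $x_j=s\tau_j$, the $j$th factor is

$$
(1+ax_j)^{-1/2}\exp\Big\{\frac{(\sqrt{x_j}Z_j-\zeta_j)^2}{2(1+ax_j)}-\frac{\zeta_j^2}2\Big\}.
$$

The series of logarithms converges in mean over $Z$, because $\sum_jx_j(1+\zeta_j^2)<\infty$. Therefore

$$
\Gamma_s(a)=\frac12\sum_j\big[\log(1+ax_j)+(\zeta_j^2-1/a)c_j\big],\qquad c_j=\frac{ax_j}{1+ax_j}.
$$

Put $H_q(s)=\frac12\log\det(I+sT_q)$. It tends to infinity, since $T_q\ne0$. By the strong law, for almost every $\theta_o$ and every $\eta>0$ there is a constant $C$ such that $|\sum_{j\le k}(\zeta_j^2-1)|\le\eta k+C$ for all $k$. The weights $c_j$ are nonincreasing and at most one, so summation by parts gives

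$$
\Big|\sum_j(\zeta_j^2-1)c_j\Big|\le\eta\sum_jc_j+C .
$$

Also $c_j\le\log(1+ax_j)$, and $\log(1+ax)\ge a\log(1+x)$ for $a\le1$. We obtain

$$
\Gamma_s(1)=(1+o(1))H_q(s),\qquad \Gamma_s(1-\kappa)\ge(1-2\kappa-o(1))H_q(s).
$$

Insert these in (6.2), and use (4.4) and (4.6). Since $H_q$ is concave and vanishes at zero, every limit point of $D_n/H_q(n)$ is $1+O(\epsilon)$.

The positive eigenvalues of $T_q$ are those of the quadratic form $\operatorname{Var}_Q$ on the Cameron–Martin space of the process. The forms $\operatorname{Var}_P$ and $\operatorname{Var}_Q$ agree within a factor $e^\epsilon$. By the minimax principle so do their eigenvalues, and hence so do $H_p(n)$ and $H_q(n)$.

Only countably many pairs $(q,\epsilon)$ are used, so letting $\epsilon\to0$ proves (2.4) for almost every $p$. The prior has no atoms, and the last assertion follows from Theorem 2.1(c). □

## VII. Posterior Consistency

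We finish with the form of consistency used above. Its first part combines Doob's theorem [10] with a maximal inequality of the type used by Chung [7]. Its second part follows the methods of Schwartz [22] and Walker [26].

Consider either of two experiments indexed by $p'\in\mathcal C$. In the first, each observation has density $p'$. In the second, each observation is $H(p')$ plus independent white noise, where $H$ is a continuous injection of $\mathcal C$ into a separable Hilbert space.

*Proposition 7.1:* Assume Condition 1. Let $U\subset\mathcal C$ be open, and let $\pi_n$ be its posterior probability after $n$ observations in either experiment. For $W$-almost every $p\in U$, we have $\log\pi_n\to0$ almost surely and in $L^2$ when $p$ is true. If the support of $W$ is compact, this holds for every $p\in U$ in the support.

*Proof:* In both experiments the parameter and observation spaces are standard Borel, and distinct parameters give distinct laws. Doob's theorem then states that $\pi_n\to1_U(p)$ almost surely under the joint law of parameter and data.

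Let $\tau$ be the first $n$ with $\pi_n<e^{-x}$. Under the joint law,

$$
\Pr\{p\in U,\ \tau<\infty\}=E[\pi_\tau1_{\{\tau<\infty\}}]\le e^{-x}.
$$

Thus $\sup_n\log^2\pi_n$ is integrable over $\{p\in U\}$. Fubini's theorem and dominated convergence prove the first assertion.

Now let the support $\mathcal K$ be compact, and fix $p\in\mathcal K\cap U$. Write $\ell_\theta$ for the likelihood ratio of one observation against the truth. Write $L_n(A)$ for the integral over $A$, with respect to $W$, of the product of $n$ such ratios.

The law of one observation is continuous in total variation. Hence $\mathcal K\setminus U$ is covered by finitely many Borel sets $A_j$, each mapped into a closed total-variation ball that excludes the true law. Balls are convex, so there is $\gamma>0$ such that

$$
E\Big(\int\ell_\theta\,d\mu\Big)^{1/2}\le e^{-\gamma}
$$

for every probability measure $\mu$ on any one $A_j$. Successive conditioning gives $E\sqrt{L_n(A_j)}\le e^{-n\gamma}$.

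In both experiments $E\ell_\theta^{-1/2}\to1$ as $p_\theta\to p$. Choose a neighborhood $U'\subset U$ of $p$ on which $E\ell_\theta^{-1/2}\le e^{\gamma/2}$. It has positive prior mass, and Jensen's inequality gives

$$
EL_n(U)^{-1/2}\le W(U')^{-1/2}e^{n\gamma/2}.
$$

By Cauchy–Schwarz,

$$
E\big(L_n(U^c)/L_n(U)\big)^{1/4}=O(e^{-n\gamma/4}).
$$

We have $-\log\pi_n=\log(1+L_n(U^c)/L_n(U))$, and $\log^2(1+x)\le Cx^{1/4}$ for an absolute constant $C$. So $\sum_nE\log^2\pi_n<\infty$, which gives both modes of convergence. □
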